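# Sharp Sample Sizes for Finding the Hubs of a Scale-Free Concentration Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many observations are needed to find the hubs of a Gaussian concentration network drawn from the Chung–Lu model with power-law parameter $2<\tau<3$. Hubs can be ranked with polynomially fewer observations than are needed to test a single edge. The optimal sample size is attained by four rounds of degree reweighting, in which hubs found in one round serve as references in the next. The problem has a discontinuous phase transition: at a critical sample size, the number of hubs that can be ranked jumps from $M=p^{(3-\tau)/(\tau+1)}$ to $M^\tau$, where $p$ is the dimension. We also find the sample size needed to select the $K$ largest hubs without ordering them, and show that it is not monotone in $K$. The upper bounds hold for partial correlations almost as large as positive definiteness permits. The lower bounds match them throughout when the partial correlations are $o(p^{-1/2})$, a range that includes sample sizes far below $p$.

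**key words:** concentration network, degree reweighting, high-dimension-low-sample-size, hub identification, phase transition, power law

## 1 INTRODUCTION

A concentration network joins two variables when their partial correlation is non-zero. In applications, the main product of an analysis is often a ranked list of *hubs*, the variables of largest degree. Peng, Wang, Zhou and Zhu (2009) made hub identification a principal goal of their joint regression method `space`. The variant that did best in their simulations, `space.dew`, refits the model after weighting each variable by its estimated degree. They motivated this by preferential attachment in power-law networks. Their theorems, however, concern recovery of the whole graph with given weights. Two questions remain. How many observations does it take to find the hubs of a power-law network? And does feeding estimated degrees back into the procedure gain more than a constant factor?

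In this paper, we answer both questions for the standard random model of a scale-free network. Let the power-law parameter be $\tau\in(2,3)$ and let the non-zero partial correlations be of order $\rho$. Put
$$
q=p^{(3-\tau)/2},\qquad M=p^{(3-\tau)/(\tau+1)} .
$$
We show that the sample size needed to rank the $K$ largest hubs is $\rho^{-2}\psi(K)$, up to logarithmic factors, where
$$
\psi(K)=
\begin{cases}
(K/q)^{1/(\tau-1)}, & K\le M,\\
M^{-1/2}, & M\le K\le M^\tau,\\
\sqrt K/q, & M^\tau\le K\le q^2 .
\end{cases}
\tag{1}
$$
For $K<M^\tau$, our proof of necessity assumes $\rho=o(p^{-1/2})$. Testing one edge takes order $\rho^{-2}$ observations, so hubs become visible long before their edges do. For $K\le M$, a single unweighted pass over the data is optimal. For larger $K$, a procedure that makes no use of preferential attachment loses a power of $p$, while degree reweighting attains (1) in $O(np^2)$ operations. The flat part of (1) is a cascade. Once the first $M$ hubs have been ranked, they reveal the first $M^\tau$ at no further cost in sample size.

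A number of methods have followed `space.dew` in exploiting degree heterogeneity; see Liu and Ihler (2011), Defazio and Caetano (2012) and Tan et al. (2014). The difficulty of recovering a whole graph has been studied by Wang, Wainwright and Ramchandran (2010) and, for power-law graphs, by Tandon and Ravikumar (2013). Closer to our problem, Hero and Rajaratnam (2012) analyze false discoveries when hubs are screened by thresholding, and Sánchez Gómez et al. (2025) detect hubs spectrally without estimating the graph. Neykov, Lu and Liu (2019) give worst-case lower bounds for testing graph properties, including the maximum degree. We know of no earlier sharp sample size for hub identification in a power-law model, and of no proof that degree reweighting improves a rate.

Several of our tools are borrowed. The first line of (1) corresponds to the dense detection boundary in regression (Ingster, Tsybakov and Verzelen, 2010), and one of our lower bounds adapts the second moment method used there. Iterated degree thresholding is familiar from the hidden clique problem (Dekel, Gurel-Gurevich and Peres, 2014). Using high-degree vertices as anchors is familiar from the matching of scale-free graphs (Chiasserini, Garetto and Leonardi, 2016). Our exhaustive search is a submatrix scan as in Butucea and Ingster (2013). The main new difficulty is the lower bound for the largest hubs. Revealing the rest of the network would make their degrees much easier to estimate, so the proof has to show that the relevant neighbors stay hidden.

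Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 summarizes them with their limitations. All proofs are in the Supplemental Material.

## 2 METHOD

### 2.1 Model

Fix $\tau\in(2,3)$, and write $a=1/(\tau-1)\in(1/2,1)$ and $\ell=\log p$. The vertices receive independent *ranks* $\xi_1,\dots,\xi_p$, uniform on $\{1,\dots,p\}$. Vertex $u$ has weight $w_u=w(\xi_u)$, where $w(t)=(p/t)^a$. Given the ranks, the edge indicators $\eta_{uv}=\eta_{vu}$, $u<v$, are independent with
$$
P(\eta_{uv}=1)=\pi_{uv}=\min\{1,\,w_uw_v/p\}=\min\{1,\,(q^2/\xi_u\xi_v)^a\}.
\tag{2}
$$
This is the model of Chung and Lu (2002) with power-law parameter $\tau$. We write
$$
H_t=\{u:\xi_u\le t\}.
$$
The position of $u$ in the ordering by actual degree is $(1+o(1))\xi_u$ throughout the range that we consider (Remark S-1). Thus $H_K$ is essentially the set of the $K$ largest hubs.

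Let $A$ be symmetric with zero diagonal and entries $A_{uv}=\eta_{uv}\zeta_{uv}$. The $\zeta_{uv}$, $u<v$, are i.i.d. and independent of everything else. Their law is symmetric, has variance one, and is supported in $[-B,B]$ for a fixed $B$. Put
$$
\Sigma=(I-\rho A)^{-1},
$$
so that the partial correlation between $u$ and $v$ is $\rho A_{uv}$. On the event $\|\rho A\|>1/2$, which is negligible under our conditions, we set $\Sigma=I$.

We observe $n$ i.i.d. vectors from $N_p(0,D\Sigma D)$, where the positive diagonal matrix $D$ represents unknown units of measurement. An *estimator* is any function of the data that is unchanged when each variable is multiplied by a positive constant. This covers every method that begins by standardizing the variables. Probabilities refer to both the network and the sample. The information carried by one edge is measured by
$$
s=n\rho^2 .
$$

### 2.2 Degree Reweighting

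Split the sample into nine batches of size $N=\lfloor n/9\rfloor$. Divide each variable by its root mean square in the first batch. Each of the four rounds below uses two fresh batches, with sample second moment matrices $S'$ and $S''$. For a *reference set* $J$, define the score
$$
T_u(J)=\sum_{v\in J\setminus\{u\}}S'_{uv}S''_{uv}.
\tag{3}
$$
This estimates the sum of the squared correlations between $u$ and $J$. Taking $J$ to be an estimate of $H_m$ gives weight one to variables of large estimated degree, and weight zero to the others.

By (2), a vertex of rank $t$ is adjacent to all of $H_{q^2/t}$, and to a decreasing fraction of the remaining vertices. If $J=H_m$ with $mt\ge q^2$, its score has signal-to-noise ratio of order $s\Lambda(m,t)$, where
$$
\Lambda(m,t)=(q^2/t)^a\,m^{1/2-a}.
\tag{4}
$$
Since $a>1/2$, small reference sets are better. They cannot be smaller than about $q^2/t$, because vertices of rank near $t$ would then all be adjacent to the entire set. The best reference set for rank $t$ therefore has about $q^2/t$ members.

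### 2.3 Implementation

For each integer $m$ in the range of a round, let $\widehat H_m$ consist of the $m$ vertices with the largest scores, computed with the reference set in the table. Note that $M^\tau=q^2/M$.

| Round | Range of $m$ | Reference set |
|---|---|---|
| 1 | $\ell^2\le m\le 5M$ | all variables |
| 2 | $M^\tau\le m\le 2\max\{K,M^\tau\}$ | $\widehat H_{\lceil 4q^2/m\rceil}$ |
| 3 | $5M<m\le 3q$ | $\widehat H_{\lceil M^\tau\rceil}$ |
| 4 | $3q<m<M^\tau$ | $\widehat H_{\lceil 4q^2/m\rceil}$ |

If $K\le M$, run only Round 1, for $\ell^2\le m\le 2K$. The estimated rank of $u$ is
$$
\widehat\xi_u=\min\{m:u\in\widehat H_m\},
$$
with $\widehat\xi_u=p$ if there is no such $m$. The procedure uses $\tau$ but not $\rho$. Its cost is dominated by the $O(np^2)$ operations that form the matrices $S'$ and $S''$.

## 3 ASYMPTOTICS

Throughout, $p\to\infty$ and $\ell^4\le K\le q^2$. We use two conditions on the size of the partial correlations.

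**C1:** $\rho\le p^{-a/2}\ell^{-2}$.

**C2:** $\rho\sqrt p\to0$.

The largest weight is of order $p^a$, so C1 is within a logarithmic factor of the limit imposed by positive definiteness. C2 implies C1 for large $p$. Since $\psi(K)$ is a negative power of $p$ when $K$ is a power of $p$ below $q^2$, C2 allows $n$ to be polynomially smaller than $p$.

**Theorem 1** (degree reweighting). *Suppose that C1 holds and $\ell^2\psi(K)\le s\le1$. For every $\varepsilon>0$, with probability tending to one, the procedure of Section 2.3 satisfies*
$$
H_{(1-\varepsilon)m}\subset\widehat H_m\subset H_{(1+\varepsilon)m}\qquad\text{for all integers }\ell^2\le m\le K,
$$
*and $|\widehat\xi_u/\xi_u-1|\le\varepsilon$ for all $u$ with $\ell^3\le\xi_u\le K$.*

**Theorem 2** (optimality). *Suppose that $s\le\ell^{-2}\psi(K)$. Assume C2, or assume C1 and $K\ge M^\tau$. Then every estimator $\widetilde\xi$ satisfies*
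$$
P\bigl(1/2\le\widetilde\xi_u/\xi_u\le2\ \text{ for all }u\text{ with }\ell^3\le\xi_u\le K\bigr)\to0 .
$$

One may also ask only for the set $H_K$, without an ordering. Define
$$
\varphi(K)=
\begin{cases}
\min\{(K/q)^a,\ K^{-1/2}\}, & K\le q,\\
\sqrt K/q, & q\le K\le q^2 .
\end{cases}
$$
Then $\psi(K)=\max_{m\le K}\varphi(m)$. The two functions agree outside the interval $(M,M^\tau)$.

**Theorem 3** (selection of a set of hubs).

*(i) Suppose that C1 holds and $\ell^2\varphi(K)\le s\le1$. Then some estimator $\widetilde H$ with $|\widetilde H|=K$ satisfies $|\widetilde H\cap H_K|/K\to1$ in probability.*

*(ii) Suppose that $s\le\ell^{-2}\varphi(K)$. Assume C2, or assume C1 and $K\ge q$. Then every estimator $\widetilde H$ with $|\widetilde H|=K$ satisfies $|\widetilde H\cap H_K|/K\to0$ in probability.*

The last result shows that the gain over a single pass comes from preferential attachment.

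**Proposition 1.** *Suppose that C1 holds and $1\le d\le p^a$. Change the model by joining one given vertex to each other vertex independently with probability $d/p$. If $s\le\ell^{-2}\min\{1,\sqrt p/d\}$, no estimator can distinguish this model, with non-vanishing advantage, from the model in which that vertex is isolated.*

For $d=w(K)$ we have $\sqrt p/d=(K/q)^a$. So a procedure that must find a hub of this degree whoever its neighbors are needs $s$ of order $\min\{1,(K/q)^a\}$, up to logarithmic factors. At $K=q$, this exceeds $\psi(K)$ by the factor $\sqrt M$.

**Remark 1.** Let $s=p^{-\sigma}$ and $\sigma^*=(3-\tau)/(2\tau+2)$. Under C2, the number of hubs that can be ranked is $p^{\kappa+o(1)}$, where
$$
\kappa=
\begin{cases}
3-\tau-2\sigma, & 0<\sigma<\sigma^*,\\[2pt]
\dfrac{3-\tau}{2}-(\tau-1)\sigma, & \sigma^*<\sigma<\dfrac{3-\tau}{2(\tau-1)} .
\end{cases}
$$
The exponent jumps by the factor $\tau$ at $\sigma^*$. Peng et al. (2009) simulate networks with $\tau=2.3$. For that value the jump is from $p^{0.21}$ to $p^{0.49}$ hubs, and it occurs at $n\approx\rho^{-2}p^{-0.11}$.

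**Remark 2.** Two networks that differ in one edge give samples at Kullback–Leibler divergence $O(s)$. Hence, when $s\to0$, the data cannot test any single edge, even if all other edges are known.

**Remark 3.** The function $\varphi$ decreases between $M$ and $q$. Selecting the top $q$ hubs is thus polynomially easier than selecting the top $M$. The top $q$ form a clique, and the members of this clique differ only in their edges to vertices that are themselves hard to identify.

## 4 SUMMARY

We have found the sample sizes needed to rank and to select the hubs of a scale-free concentration network. Degree reweighting is optimal for ranking, and the feedback that it creates produces a discontinuous transition in the number of hubs that can be ranked.

The results have limitations. They concern the random model (2), with known $\tau$ and with partial correlations of a common order. The procedure applies degree weights to the scores (3), and we make no claim about the $\ell_1$ penalized estimator `space.dew` itself. The lower bound for the largest hubs is proved under C2 only. Finally, for $M<K<M^\tau$ the estimator in Theorem 3(i) is an exhaustive search. We do not know whether a polynomial time method can select $H_K$ there with fewer observations than ranking requires.

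---

# Supplemental Material

Constants $c,C$ depend only on $\tau$, $B$ and quantities declared to be fixed. An event holds *with very high probability* (w.v.h.p.) if its probability is $1-O(p^{-b})$ for any prescribed $b$, with constants that may depend on $b$. This property survives polynomially many intersections, and conditioning on one rank. Terms $o(1)$ are uniform over vertices and set sizes. Condition C1 is assumed throughout.

We use Bernstein's inequality in the following form (Tropp, 2012, Theorem 1.6). Let $Z_k$ be independent centered matrices with at most $p$ rows and columns. Suppose that $\|Z_k\|\le b_0$, and that $\sum EZ_kZ_k^T$ and $\sum EZ_k^TZ_k$ have norms at most $V$. Then w.v.h.p.
$$
\Bigl\|\sum_kZ_k\Bigr\|\le C\bigl(\sqrt{V\ell}+b_0\ell\bigr).
\tag{S-1}
$$
For scalars and vectors one may take $V=\sum E\|Z_k\|^2$.

## Part I

In this part, we collect properties of the network. Let $f(x)=\min\{1,x^{-a}\}$, and define
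$$
\mu_m(t)=\sum_{1\le l\le\min\{m,p\}}f(tl/q^2).
$$
Up to a factor $1-1/p$, this is the expected number of neighbors in $H_m$ of a vertex of rank $t$. It has three elementary properties.

**A1:** If $mt\ge q^2$ and $m\le p$, then $\mu_m(t)\asymp(q^2/t)^am^{1-a}=\sqrt m\,\Lambda(m,t)$.

**A2:** If $m\ge1/\varepsilon$, then $\mu_{(1\pm\varepsilon)m}(t)=(1+O(\varepsilon))\mu_m(t)$.

**A3:** If $mm'\ge4q^2$ and $m'/2\le t<t'\le2m'$, then $\mu_m(t)\le2\mu_m(m')$ and
$$
\mu_m(t)-\mu_m(t')\ge c\,\mu_m(m')\,(t'-t)/m' .
$$

For A1, every summand lies between $(q^2/tm)^a$ and $(q^2/tl)^a$. A2 holds because the summands decrease in $l$. The first part of A3 follows from $f(x/2)\le2f(x)$. For the second, keep only the terms with $l\ge m/2$, for which $f(tl/q^2)=(q^2/tl)^a$.

**Lemma S-1.** *The following hold w.v.h.p.*

*(a) $\sum_jw_j\le Cp$, and $\bigl||H_t|-t\bigr|\le C(\sqrt{t\ell}+\ell)$ for all $1\le t\le p$.*

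*(b) For all $u\ne v$, $\sum_j\pi_{uj}\le Cw_u\le Cp^a$ and $\sum_j\pi_{uj}\pi_{jv}\le Cp^a\pi_{uv}$.*

*(c) $\|\rho A\|\le\theta:=C\rho\sqrt{p^a\ell}=O(\ell^{-3/2})$.*

*(d) For all $u$ and $m$, the sums of $\pi_{uv}$, of $\eta_{uv}$ and of $A_{uv}^2$ over $v\in H_m\setminus\{u\}$ all equal $\mu+O(\sqrt{\mu\ell}+\ell)$, where $\mu=\mu_m(\xi_u)$.*

*Proof.* Part (a) follows from (S-1), since $Ew_j\le C$ and $w_j\le p^a$. It gives the first bound in (b), which implies the second when $\pi_{uv}=1$. When $\pi_{uv}<1$,
$$
\sum_j\pi_{uj}\pi_{jv}\le\frac{w_uw_v}{p^2}\sum_jw_j^2\le Cp^a\pi_{uv}.
$$
For (c), condition on the ranks and apply (S-1) with $V=Cp^a$. For (d), condition on $\xi_u$. Each sum then has i.i.d. bounded non-negative terms and mean $(1-1/p)\mu$, so (S-1) applies. ∎

The next lemma shows that indirect correlations are negligible, even within the small reference sets that the procedure uses.

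**Lemma S-2.** *W.v.h.p., for all $u$ and $m$,*
$$
\sum_{v\in H_m\setminus\{u\}}\Sigma_{uv}^2=\rho^2\bigl[\mu+o(\mu+\ell^2)\bigr],\qquad\mu=\mu_m(\xi_u).
$$
*Moreover, $\Sigma_{uv}=\rho\,(A_{uv}+o(1))$ for all $u\ne v$.*

*Proof.* Let $z$ be the $u$th column of $A$ without its $u$th entry. Let $\Sigma^u$ be the inverse of $I-\rho A$ with row and column $u$ deleted. Block inversion gives
$$
\Sigma_{-u,u}=\rho\,\Sigma_{uu}\Sigma^uz,\qquad
\Sigma^u=\Sigma_{-u,-u}-\Sigma_{-u,u}\Sigma_{u,-u}/\Sigma_{uu}.
\tag{S-2}
$$
Both $\|\Sigma-I\|$ and $\|\Sigma^u-I\|$ are $O(\theta)$. Given the ranks and $\Sigma^u$, the entries of $z$ are independent, symmetric and bounded. Hoeffding's inequality gives $\|(\Sigma^u-I)z\|_\infty=O(\theta\sqrt\ell)$, which proves the second claim.

Fix $m$, and let $P$ be the coordinate projection onto $H_m\setminus\{u\}$. Define
$$
E_u=\rho^{-2}\sum_{v\in H_m\setminus\{u\}}\Sigma_{uv}^2,\qquad
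\nu_u=\ell+\sum_{v\in H_m\setminus\{u\}}\pi_{uv},\qquad
F=\max_uE_u/\nu_u .
$$
By (S-1), w.v.h.p.
$$
\|P(\Sigma^u-I)z\|^2\le C(\ell V_u+\theta^2\ell^2),\qquad
V_u=\sum_{j\ne u}\pi_{uj}\|P(\Sigma^u-I)e_j\|^2 .
$$
The second identity in (S-2) yields
$$
\|P(\Sigma^u-I)e_j\|^2\le C\bigl(\rho^2E_j+\theta^2 1_{\{j\in H_m\}}+\Sigma_{uj}^2\,\rho^2E_u\bigr).
$$
We have $\sum_{j\ne u}\Sigma_{uj}^2\le C\theta^2$, and Lemma S-1(b) gives $\sum_j\pi_{uj}\nu_j\le Cp^a\nu_u$. Therefore $V_u\le C\theta^2(1+F)\nu_u$. Since $\theta^2\ell\to0$ and $\nu_u\ge\ell$,
$$
\|P(\Sigma^u-I)z\|^2=o(1)(1+F)\nu_u .
\tag{S-3}
$$
By (S-2), $\sqrt{E_u}=\Sigma_{uu}\|Pz+P(\Sigma^u-I)z\|$. By Lemma S-1(d), $\|Pz\|^2\le C\nu_u$. Maximizing over $u$ gives $F\le C+o(1)(1+F)$, so $F\le C$. Substituting this into (S-3) and using Lemma S-1(d) again, we get
$$
\sqrt{E_u}=(1+o(1))\sqrt\mu+O(\sqrt\ell).
$$
Squaring proves the first claim. ∎

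## Part II

In this part, we prove the upper bounds. Their hypotheses imply $s\ge q^{-a}$, and hence $n\ge q^{-a}p^a=\sqrt p$. Conditionally on the network and the first batch, the other standardized observations are i.i.d. $N_p(0,R)$. Here $R=D'\Sigma D'$ with $D'$ diagonal, and w.v.h.p. $\|D'-I\|=o(1)$. Thus $\|R\|\le C$, and Lemma S-2 holds with $R$ in place of $\Sigma$.

**Lemma S-3.** *Fix $R$, $u$ and $J$, and let $E=\sum_{v\in J\setminus\{u\}}R_{uv}^2$. Then w.v.h.p.*
$$
|T_u(J)-E|\le o(E)+C\sqrt{E\ell/N}+C\sqrt{|J|}\,\ell/N .
$$

*Proof.* Let $r=(R_{uv})_{v\in J\setminus\{u\}}$. Regressing the variables in $J\setminus\{u\}$ on variable $u$ gives
$$
(S'_{uv})_v=\chi'r+\sqrt{\chi'/N}\,g',\qquad\chi'=S'_{uu}/R_{uu}.
$$
Here $g'$ is a centered Gaussian vector, independent of $\chi'$, whose covariance has norm at most $C$. The second batch has an independent representation with $\chi''$ and $g''$. W.v.h.p., $\chi'$ and $\chi''$ are $1+o(1)$, both $|r^Tg'|$ and $|r^Tg''|$ are at most $C\sqrt{E\ell}$, and $|g'^Tg''|\le C\sqrt{|J|}\,\ell$. Expand the inner product. ∎

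Call a set $J$ *$(m,\varepsilon)$-accurate* if $|J|=m$ and $H_{(1-\varepsilon)m}\subset J\subset H_{(1+\varepsilon)m}$. The set of all variables is $(p,0)$-accurate.

**Lemma S-4** (one round). *Fix $\varepsilon\in(0,1/2)$ and $c_0>0$. There is $\varepsilon'>0$ with the following property. Suppose that*
$$
s\le1,\qquad m\ge\ell^2,\qquad\ell^2\le m'\le2q^2,\qquad mm'\ge4q^2,\qquad s\Lambda(m,m')\ge c_0\ell^2 .
$$
*Let $J$ be computed from earlier batches. Then w.v.h.p., if $J$ is $(m,\varepsilon')$-accurate, the $m'$ vertices with the largest $T_u(J)$ form an $(m',\varepsilon)$-accurate set.*

*Proof.* Put $\mu_*=\mu_m(m')$. By A1, $s\mu_*\ge c\ell^2\sqrt m$. In particular $\ell^2=O(\mu_*)$ and $\sqrt m\,\ell/s=o(\mu_*)$.

The sum $\sum_{v\in J\setminus\{u\}}R_{uv}^2$ is monotone in $J$. It therefore lies between its values at $H_{(1-\varepsilon')m}$ and $H_{(1+\varepsilon')m}$, however $J$ depends on the network. Combining Lemma S-2, A2 and Lemma S-3, we obtain for all $u$ and large $p$
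$$
\bigl|\rho^{-2}T_u(J)-\mu_m(\xi_u)\bigr|\le C\varepsilon'\bigl(\mu_m(\xi_u)+\mu_*\bigr).
$$
Choose $\varepsilon'$ to be a small multiple of $\varepsilon$. The function $\mu_m$ is decreasing and satisfies A3. Hence:

- every vertex of rank at most $(1-\varepsilon)m'$ outscores every vertex of rank above $(1-\varepsilon/2)m'$;
- every vertex of rank at most $(1+\varepsilon/2)m'$ outscores every vertex of rank above $(1+\varepsilon)m'$.

By Lemma S-1(a), $|H_{(1-\varepsilon/2)m'}|<m'<|H_{(1+\varepsilon/2)m'}|$. The claim follows. ∎

**Remark S-1.** The same comparison, with $m=p$ and Lemma S-1(d), applies to the actual degrees, because $\mu_p(q^2)\asymp p^{1-a}$. A vertex with $\ell^3\le\xi_u\le q^2$ therefore has position $(1+o(1))\xi_u$ in the degree ordering.

*Proof of Theorem 1.* For each target size $m$, we check the hypotheses of Lemma S-4. For large $p$, every reference set comes from an earlier round and has at least $\ell^2$ members. For the latter, note that $\ell^2\psi(K)\le1$ implies $q^2/K\ge\ell^4$. The product of the reference size and the target size is at least $4q^2$ in every round. It remains to show that $\Lambda\ge c/\psi(K)$. We use the identities $q^a=p^{a-1/2}$ and $(q/M)^a=\sqrt M$.

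In Round 1, $\Lambda(p,m)=(q/m)^a$. This is at least $c/\psi(K)$ when $m\le2K\le2M$, and at least $c\sqrt M$ when $m\le5M$. In Rounds 2 and 4,
$$
\Lambda(\lceil4q^2/m\rceil,m)\asymp q/\sqrt m\ge c/\psi(K).
$$
In Round 3,
$$
\Lambda(\lceil M^\tau\rceil,m)\ge c\,q^a(q^2/M)^{1/2-a}=c\,(q/M)^{1-a}\sqrt M\ge c\sqrt M .
$$
Since $\psi(K)\ge M^{-1/2}$ whenever $K\ge M$, these bounds suffice.

Apply Lemma S-4 four times, choosing the tolerances backwards from the last round, and take a union bound over $m$. Then all the sets $\widehat H_m$ are $(m,\varepsilon)$-accurate. If $\ell^3\le\xi_u\le K$, it follows that
$$
\xi_u/(1+\varepsilon)\le\widehat\xi_u\le\lceil\xi_u/(1-\varepsilon)\rceil .
$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3(i).* Theorem 1 covers $K\le M$ and $K\ge M^\tau$. For the remaining $K$, let $k_1\le k_2$ be the numbers $K$ and $\lceil4q^2/K\rceil$ in increasing order. Then $k_1k_2\asymp q^2$ and $s\sqrt{k_1}\ge c\ell^2$. Maximize
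$$
U(I,J)=\sum_{u\in I}T_u(J)\qquad\text{over }|I|=k_1,\ |J|=k_2,
$$
and report a maximizing set of size $K$. There are at most $e^{2k_2\ell}$ pairs $(I,J)$.

For a fixed matrix $W$ and $x\le N$, Bernstein's inequality for Gaussian quadratic forms gives
$$
|\langle W,S'-R\rangle|\le C\|W\|_F\sqrt{x/N}
$$
with probability at least $1-2e^{-x}$, and likewise for $S''$. We may take $x=Ck_2\ell$, since $p^a\ge q^2$ and C1 imply $N\ge c\ell^6q^2/k_1$. Let a subscript $IJ$ denote restriction to the off-diagonal entries in $I\times J$. Then
$$
U(I,J)-\|R_{IJ}\|_F^2=\langle R_{IJ},S'-R\rangle+\langle S'_{IJ},S''-R\rangle .
$$
W.v.h.p. all off-diagonal entries of $R$ and $S'$ are $O(\sqrt{\ell/N})$. Condition on $S'$ for the second term. The right side is then uniformly $O(\ell\sqrt{k_1}\,k_2/N)=o(\rho^2k_1k_2)$.

By Lemma S-2, $R_{uv}^2=\rho^2(A_{uv}^2+o(1))$. Hoeffding's inequality, given the ranks, shows that $\|A_{IJ}\|_F^2$ is uniformly within $C\sqrt{k_1\ell}\,k_2$ of its conditional mean. Thus, uniformly in $(I,J)$,
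$$
\rho^{-2}U(I,J)=\Phi(I,J)+o(k_1k_2),\qquad\Phi(I,J)=\sum_{u\in I,\,v\in J}f(\xi_u\xi_v/q^2).
$$

Let $I^*$ and $J^*$ consist of the $k_1$ and $k_2$ vertices of smallest rank. Suppose that $|I\setminus I^*|\ge\varepsilon k_1$ for a fixed $\varepsilon\in(0,1)$. By Lemma S-1(a), at least half of $I\setminus I^*$ has rank at least $(1+\varepsilon/4)k_1$, whereas all ranks in $I^*$ are at most $(1+\varepsilon/8)k_1$. Also, at least $k_2/3$ members of $J^*$ have rank in $[k_2/2,2k_2]$. For each such $v$, the function $t\mapsto f(t\xi_v/q^2)$ drops by at least $c\varepsilon$ between these two values of $t$. Pairing $I\setminus I^*$ with $I^*\setminus I$ gives
$$
\Phi(I,J)\le\Phi(I,J^*)\le\Phi(I^*,J^*)-c\varepsilon^2k_1k_2 .
$$
The same argument applies to $J$. The maximizers therefore differ from $I^*$ and $J^*$ in a vanishing fraction of their members. By Lemma S-1(a), the same is true with $H_{k_1}$ and $H_{k_2}$ in place of $I^*$ and $J^*$. ∎

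## Part III

In this part, we prove the lower bounds. Since estimators are invariant under rescaling, we may give the variables any convenient scales, even scales that depend on the network.

We first consider adding one vertex to a known network. Let $\Sigma_0$ be a covariance matrix of dimension less than $p$, with spectrum in $[1/2,2]$. Let $P_z$ be the law of $n$ observations with concentration matrix
$$
\begin{pmatrix}1&-\rho z^T\\-\rho z&\Sigma_0^{-1}\end{pmatrix}.
$$
Let $\widetilde P_z$ be their law after the first variable is rescaled to unit variance. Write $L_z$ and $\widetilde L_z$ for the densities with respect to $P_0$. For a vector $\pi$ of probabilities, let $\nu_\pi$ be the law of $z=(\eta_k\zeta_k)_k$, where the $\eta_k$ are independent with means $\pi_k$.

**Lemma S-5.** *Let $\pi^*$ be a vector of probabilities, and put $d_*=\ell+\sum_k\pi_k^*$ and $V=\|\pi^*\|_2^2$. Suppose that $\rho^2d_*\to0$ and $s^2\ell(V+\ell)\to0$. There is a set $\mathcal Z=-\mathcal Z$, on which $\rho\|z\|=o(1)$, such that for all $\pi,\pi'\le\pi^*$ we have $\nu_\pi(\mathcal Z)\ge1-O(p^{-3})$ and*
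$$
\int_{\mathcal Z}\int_{\mathcal Z}E_0\bigl[\widetilde L_z\widetilde L_{z'}\bigr]\,d\nu_\pi(z)\,d\nu_{\pi'}(z')\le1+o(1).
$$
*If also $s\rho^2d_*^2\to0$, the same bound holds with $L$ in place of $\widetilde L$.*

*Proof.* Define $\mathcal Z$ by the conditions
$$
\|z\|^2\le Cd_*,\qquad\|\Sigma_0z\|_\infty\le C\sqrt\ell,\qquad\sum_k\pi_k^*(\Sigma_0z)_k^2\le C\ell(V+\ell).
$$
The first holds w.v.h.p. by (S-1), and the second by Hoeffding's inequality. For the third, apply (S-1) to the vector $\mathrm{diag}(\pi^*)^{1/2}\Sigma_0z$. Its second moment is $\sum_{k,l}\pi_k^*\pi_l(\Sigma_0)_{kl}^2\le4V$, because the matrix with entries $(\Sigma_0)_{kl}^2$ is symmetric with row sums at most 4.

For $z,z'\in\mathcal Z$, put
$$
\alpha=\rho^2z^T\Sigma_0z,\qquad\alpha'=\rho^2z'^T\Sigma_0z',\qquad\beta=\rho^2z^T\Sigma_0z' .
$$
All three are $o(1)$. Gaussian integration gives
$$
E_0\bigl[\widetilde L_z\widetilde L_{z'}\bigr]=\Bigl(1-\frac{2\beta}{\sqrt{(1-\alpha)(1-\alpha')}}\Bigr)^{-n/2},\qquad
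E_0[L_zL_{z'}]=\Bigl(\frac{(1-\alpha)(1-\alpha')}{1-\alpha-\alpha'-2\beta}\Bigr)^{n/2}.
$$
Both have the form $\kappa(1-b)^{-n/2}$ with $|b|\le3|\beta|$. In the first case $\kappa=1$. In the second, $\kappa\le e^{n\alpha\alpha'}\le\exp(Cs\rho^2d_*^2)$. Replacing $z$ by $-z$ changes only the sign of $b$.

The function $h(b)=\frac12[(1-b)^{-n/2}+(1+b)^{-n/2}]$ satisfies $h(0)=1$, $h'(0)=0$, and $h''\le4n^2h$ for $|b|\le1/2$. Hence $h(b)\le\cosh(2nb)$. After symmetrizing in $z$, the integrand is therefore at most $(1+o(1))\cosh(6s\,z^Tx)$, where $x=\Sigma_0z'$. Since $s\|x\|_\infty=o(1)$,
$$
\int\cosh(6s\,z^Tx)\,d\nu_\pi(z)=\prod_k\bigl[1+\pi_k(E\cosh(6sx_k\zeta)-1)\bigr]\le\exp\Bigl(Cs^2\sum_k\pi_k^*x_k^2\Bigr)=1+o(1).\qquad∎
$$

The part of $\int\widetilde L_z\,d\nu_\pi$ that comes from $\mathcal Z$ has mean $1-o(1)$ and second moment at most $1+o(1)$ under $P_0$. Consequently
$$
\mathrm{TV}\Bigl(\int\widetilde P_z\,d\nu_\pi(z),\ P_0\Bigr)\to0 .
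\tag{S-4}
$$

*Proof of Proposition 1.* Condition on the rest of the network, and apply (S-4) with $\pi_k^*=d/p$. Then $V\le d^2/p$ and $d_*\le\ell+p^a$, so the hypotheses of Lemma S-5 hold. ∎

For a vertex of rank at least $L$, the edge probabilities are dominated by $\pi_k^*=f(L\xi_k/q^2)$. Suppose that $cq\le L\le q^2$. We have $\sum_lf(Ll/q^2)^2\le Cq^2/L$, since $2a>1$. So (S-1) and Lemma S-1 give, w.v.h.p.,
$$
d_*\le Cw(L)+\ell\le C\sqrt p,\qquad V\le C(q^2/L+\ell).
\tag{S-5}
$$

The next lemma is the main step.

**Lemma S-6.** *Fix $k>1$. Let $\ell^4\le m\le q^2$ and $s\le\ell^{-2}\varphi(m)$. Assume C2 if $m<q$. Then, for any estimator and any vertex $u$, the laws of the estimator given $\xi_u=t$, for $m/k\le t\le km$, are within total variation $o(1)$ of one another. The bound is uniform in $u$ and in the estimator.*

*Proof.* If $m\ge q$, condition on the other ranks and on the network without $u$. Take $L=m/k$. By (S-5), $s^2\ell(V+\ell)\to0$. Hence (S-4) shows that every rank $t\ge L$ gives a law close to that for an isolated vertex.

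Now let $m<q$. Additional observations can be ignored, so we may take $n=\lfloor\rho^{-2}\ell^{-2}\varphi(m)\rfloor$, which tends to infinity. Put
$$
L=\lfloor q^2/(km)\rfloor,\qquad H=H_L\setminus\{u\}.
$$
For every rank $t$ under consideration, $u$ is adjacent to all of $H$. The hypothesis on $s$ gives
$$
s^2q^2/L=O(\ell^{-4}),\qquad s^2w(t)^2/p=s^2(q/t)^{2a}=O(\ell^{-4}).
\tag{S-6}
$$
Condition on $\xi_u=t$. We reveal the set $H$, but not the ranks of the vertices outside it.

*Step 1: reduction to one noisy vector.* Let $z$ be the column of $u$ in $A$, and let $\Sigma_0$ be the covariance matrix of the network without $u$. Put $\gamma=(1-\rho^2z^T\Sigma_0z)^{-1/2}$. Rescale variable $u$ so that its data vector $X_u$ is standard normal. Given $X_u$, the other variables have conditional mean $\gamma\rho X_u(\Sigma_0z)^T$ and row covariance $\Sigma_0$.

Rotate $\mathbb R^n$ so that $X_u$ lies along the first axis. The data then become a function of $X_u$, of a matrix $X^\circ$ of $n-1$ i.i.d. observations from $N(0,\Sigma_0)$, and of a vector
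$$
Y\sim N(b\gamma\Sigma_0z,\ \Sigma_0),\qquad b=\rho\|X_u\|.
$$
Given the network and $X_u$, the vector $Y$ is independent of $X^\circ$. We fix $X_u$ with $b^2\le2s$, an event of probability tending to one.

Let $\bar\mu_t=E\|z\|^2\le Cw(t)$ and $\gamma_t=(1-\rho^2\bar\mu_t)^{-1/2}$. We replace $Y$ by
$$
\widetilde Y\sim N(b\gamma_tz,\ I).
$$
Outside an event of probability $o(1)$, we have $\|\rho A\|\le1/2$ and $\|z\|^2\le Cp^a$. The conditional Kullback–Leibler divergence between $Y$ and $\widetilde Y$ is then at most
$$
C\|\Sigma_0-I\|_F^2+C\|(\Sigma_0-I)z\|^2+C\rho^4p^a(\|z\|^2-\bar\mu_t)^2 .
$$
The first two terms have expectation at most $C\rho^2E\|A\|_F^2\le C\rho^2p$. For the second, this uses that $z$ is centered with covariance at most $I$, given the ranks and $\Sigma_0$. The third has expectation at most $C\rho^4p^{2a}$, since $\|z\|^2$ is a sum of i.i.d. bounded terms. By C2 and Pinsker's inequality, the replacement costs $o(1)$ in total variation.

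The law of $(X_u,H,X^\circ)$ does not depend on $t$. It remains to treat $\widetilde Y$. Write $\beta=b\gamma_t$, so that $\beta^2\le3s$.

*Step 2: coordinates in $H$.* Given $H$, these coordinates are independent of everything else. They are i.i.d. copies of $\beta\zeta+N(0,1)$. In terms of the Hermite polynomials $\mathrm{He}_i$, their density with respect to $N(0,1)$ is
$$
\sum_{i\text{ even}}\beta^iE[\zeta^i]\,\mathrm{He}_i(y)/i!\ \ge\ e^{-\beta^2B^2/2}.
$$
The $\chi^2$ divergence between two values $\beta$ and $\beta'$ is thus at most $C(\beta^2-\beta'^2)^2$. For two ranks in the stated range, $|\beta^2-\beta'^2|\le Cs\rho^2w(m)$. Summing over at most $p$ coordinates gives
$$
C\,\frac{s^2w(m)^2}{p}\,(\rho^2p)^2\to0 .
$$

*Step 3: coordinates outside $H$.* We show that, given $(H,X^\circ)$, these coordinates are close to white noise. Let $W$ be a standard Brownian motion, and put $Y_\lambda=\lambda z_{H^c}+W_\lambda$. Then $\widetilde Y_{H^c}$ has the law of $Y_{\beta^2}/\beta$.

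We use the classical formula for the relative entropy of a signal in white noise (see Duncan, 1970). For a bounded random vector $x$ independent of $W$, the relative entropy of $(\lambda x+W_\lambda)_{\lambda\le T}$ with respect to Wiener measure is $\frac12\int_0^TE\|E[x\mid\lambda x+W_\lambda]\|^2d\lambda$. The expected conditional divergence of $\widetilde Y_{H^c}$ from white noise is therefore at most
$$
\frac12\int_0^{3s}\sum_{j\ne u}E\Bigl[1_{\{j\notin H\}}\,E[z_j\mid Y_\lambda,H,X^\circ]^2\Bigr]d\lambda .
\tag{S-7}
$$

By Jensen's inequality, we may enlarge the conditioning separately for each $j$. Let $\mathcal F_j$ be generated by $H$, the ranks of all vertices other than $j$, and all entries of $A$ outside row and column $j$. Define
$$
\widehat\pi_j=E[\pi_{uj}\mid\mathcal F_j,X^\circ].
$$
Given $\mathcal F_j$ and $X^\circ$, the variable $z_j$ is a copy of $\zeta$ with probability $\widehat\pi_j$, and is zero otherwise. Only the coordinate $y=Y_{\lambda,j}$ carries further information about it. Bayes' formula and the symmetry of $\zeta$ give
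$$
\bigl|E[z_j\mid\mathcal F_j,X^\circ,Y_\lambda]\bigr|
=\frac{\widehat\pi_j\,\bigl|E_\zeta[\zeta e^{\zeta y-\lambda\zeta^2/2}]\bigr|}{1-\widehat\pi_j+\widehat\pi_jE_\zeta[e^{\zeta y-\lambda\zeta^2/2}]}
\le C\,\widehat\pi_j\,|y|\,e^{B|y|}.
$$
The conditional expectation of $y^2e^{2B|y|}$ is at most $C\lambda$. So (S-7) is at most
$$
Cs^2\sum_{j\ne u}E\bigl[1_{\{j\notin H\}}\widehat\pi_j^{\,2}\bigr].
\tag{S-8}
$$

*Step 4: the neighbors outside $H$ stay hidden.* Fix $j\notin H$ and condition on $\mathcal F_j$. The rank $\xi_j$ is then uniform on $\{L+1,\dots,p\}$. Let $x$ be the column of $j$ in the network without $u$. The law of $X^\circ$ is of the form $P_x$ in Lemma S-5, with $n-1$ observations.

W.v.h.p. the conditioning is such that three properties hold: the bounds (S-5), the bound $\sum_{i\ne u,j}w_i\le Cp$, and $\|\rho A\|\le1/4$ for the network without $u$ and $j$. By (S-5), (S-6) and C2, both versions of Lemma S-5 then apply.

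Let $\langle\cdot\rangle$ denote the prior average over $(\xi_j,x)$, and put $g=\pi_{uj}$, a function of $\xi_j$. Then
$$
\widehat\pi_j\le\frac{\langle g\,1_{\mathcal Z}L_x\rangle}{\langle L_x\rangle}+P(x\notin\mathcal Z\mid\mathcal F_j,X^\circ).
$$
The last term has second moment $O(p^{-3})$.

If $\xi_j\ge p/2$, the edge probabilities of $j$ are at most $1/2$ and have a bounded sum. So $x=0$ has prior probability at least $c$, and hence $\langle L_x\rangle\ge c$ everywhere. Since $X^\circ$ has density $\langle L_x\rangle$ with respect to $P_0$, the first term has second moment
$$
E_0\frac{\langle g\,1_{\mathcal Z}L_x\rangle^2}{\langle L_x\rangle}\le C\,E_0\langle g\,1_{\mathcal Z}L_x\rangle^2\le C\langle g\rangle^2 .
$$
The last inequality is Lemma S-5, applied to each pair of possible ranks of $j$. Finally, $\langle g\rangle\le w(t)\langle w_j\rangle/p\le Cw(t)/p$.

Thus (S-8) is at most $Cs^2\bigl(w(t)^2/p+p^{-2}\bigr)$, which tends to zero by (S-6). Together with Steps 1 and 2, this proves the lemma. ∎

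*Proof of Theorem 2.* Take $m=M$ if $M<K<M^\tau$, and $m=K$ otherwise. Then $\varphi(m)=\psi(K)$, and Lemma S-6 applies at $m$. Fix an integer $h$, and consider the windows
$$
\mathcal W_i=[\,9^{-i}m/2,\ 9^{-i}m\,],\qquad0\le i<h .
$$
They lie in $[\ell^3,K]$ for large $p$. Let $\mathcal S$ be the event in the theorem. On $\mathcal S$, if $\xi_u\in\mathcal W_i$, then $\widetilde\xi_u$ lies in $\mathcal I_i=[9^{-i}m/4,\ 2\cdot9^{-i}m]$. These intervals are disjoint, so Lemma S-6 gives
$$
\sum_{i<h}\frac1p\sum_uP(\widetilde\xi_u\in\mathcal I_i\mid\xi_u\in\mathcal W_i)\le1+o(1).
$$
Let $N_i$ be the number of vertices with rank in $\mathcal W_i$. The $i$th summand is at least $E[1_{\mathcal S}N_i]/EN_i$. This equals $P(\mathcal S)+o(1)$, because $N_i/EN_i\to1$ in $L^1$. Hence $\limsup P(\mathcal S)\le1/h$, and $h$ is arbitrary. ∎

*Proof of Theorem 3(ii).* Fix $k\ge2$, and put $r(t)=p^{-1}\sum_uP(u\in\widetilde H\mid\xi_u=t)$. Then
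$$
\sum_{t=1}^pr(t)=K,\qquad E|\widetilde H\cap H_K|=\sum_{t\le K}r(t).
$$
By Lemma S-6, $r$ varies by $o(1)$ on $[K/k,kK]$. The first identity therefore forces $r(t)\le2/k+o(1)$ on this interval. The second then gives $E|\widetilde H\cap H_K|\le(3/k+o(1))K$. Since $k$ is arbitrary, the proof is complete. ∎
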